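\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Optimal Sampling with Surrogate Variables under Measurement Constraints: A Sharp Threshold at $N\approx n^{3/2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A measurement-constrained study records covariates and an error-prone surrogate for $N$ units, but can afford the true response for only $n$ of them. These units are usually chosen by minimizing an asymptotic variance. We determine when this principle is correct, for generalized linear models with bounded covariates and an unrestricted surrogate. When $N\lesssim n^{3/2}$, up to a logarithm, we find the exact local minimax risk over all adaptive designs and all estimators, and one two-stage algorithm attains it for every surrogate. The restriction on $N$ is necessary. In linear regression with $n/N\to0$, the variance bound is valid for every surrogate if and only if $N\sqrt{\log n}=O(n^{3/2})$. For polynomially larger pools, there are surrogates with a positive variance bound for which confidence sets shrink at the rate $N^{-1/3}+n^{-1}$, up to subpolynomial factors, while keeping finite-sample coverage over the whole model. The exponents are best possible. The faster procedure measures units to which Neyman allocation assigns probability zero. Logistic regression with a surrogate bounded away from perfection has no such threshold.
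\end{abstract}

\section{Introduction}

In many datasets the covariates are cheap and the response is not. An electronic health record system may hold millions of patients, while a chart review can establish the outcome for a few thousand. An algorithm often supplies a surrogate for every record, with errors that depend on the outcome and the covariates in an unknown way. The analyst must decide which $n$ of the $N$ responses to measure and how to combine them with the surrogates.

The sampling literature answers by deriving the asymptotic variance of an estimator and minimizing it over the sampling probabilities. Wang et al.\ (2018) and Zhang et al.\ (2021) do so under the A-optimality criterion. Related rules, most of them forms of Neyman allocation, appear in two-phase studies (Tao et al., 2020; Chen and Lumley, 2022; Wang et al., 2023) and in active inference (Zrnic and Cand\`es, 2024). Armstrong (2022) gives this practice a decision-theoretic basis. For means and treatment effects, with a budget proportional to the sample size, he shows that no adaptive design improves on the optimized variance bound. Measurement-constrained studies, however, typically have $n\ll N$.

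A second line of work concerns estimation with surrogates. Pepe (1992) considers a parametric outcome model with an unrestricted surrogate. Robins et al.\ (1994) characterize efficiency under a given design, and Chen and Breslow (2004) obtain a closed form for conditional mean models. Kallus and Mao (2020) and Xu et al.\ (2025) allow the labeled fraction to vanish, again for a given labeling mechanism. Shen and Ning (2025) join the two lines for generalized linear models (GLMs). They use the augmented estimator of Chen and Chen (2000) and Tong et al.\ (2020), minimize an upper bound on its variance, and ask for a better solution of the design problem.

We study their model without restricting the design or the estimator. We first show that joint minimization of the variance is a convex problem whose value can be attained for every surrogate (Theorem~\ref{t:upper}). Our main results concern whether anything can do better. Nothing can when $N\lesssim n^{3/2}$, up to a logarithm (Theorem~\ref{t:lower}). In linear regression this range is exact, including the logarithm (Theorem~\ref{t:sharp}). Beyond it, minimizing the asymptotic variance can give the wrong \emph{rate} of convergence, and we find the largest possible discrepancy in the exponent for every polynomial pool size (Theorem~\ref{t:rates}). The loss comes from the design and cannot be repaired by a better estimator (Theorem~\ref{t:diffuse}). To our knowledge, neither the threshold nor the failure beyond it has been described before.

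\section{Set up}

Let $Y$ be the response, $X\in\R^d$ the covariates and $S$ a surrogate with values in a Euclidean space. Write $Z=(X,S)$. Given $X=x$, the response has density
\[
f_\beta(y\mid x)=\exp\{y\,x^T\beta-b(x^T\beta)\}
\]
with respect to a fixed measure, where $b$ is finite on $\R$ and $b''>0$. This includes logistic regression, Poisson regression, and linear regression with $N(0,1)$ errors. Let $\cP$ be the set of all laws of $(X,S,Y)$ under which this GLM holds, $\|X\|\le K$, and $EXX^T$ is nonsingular. Here $d$ and $K$ are fixed. \emph{Nothing is assumed about the law of $S$ given $(X,Y)$.} The coefficient under $Q\in\cP$ is $\beta(Q)$. We fix $P\in\cP$, write $E$ for expectation under $P$, and put
\[
\beta_0=\beta(P),\qquad U=X\{Y-b'(X^T\beta_0)\}.
\]

The pool consists of $N$ i.i.d.\ units. A \emph{procedure} sees $Z_1,\dots,Z_N$ and an independent random seed. It then measures responses one at a time, and each choice may depend on everything seen so far. Let $R_i$ indicate that $Y_i$ is measured. We require $E_Q\sum_iR_i\le n$ for all $Q\in\cP$. The \emph{transcript} is everything the procedure sees. Limits are taken along a sequence of pairs $(n,N)$ with $n\le N$, $n\to\infty$ and $\rho_n=n/N\to\rho\in[0,1]$.

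We use two measures of accuracy. For the first, let $\mathcal N_n(c)$ be the set of $Q\in\cP$ such that, for every procedure, the Kullback--Leibler divergence of the transcript law under $Q$ from that under $P$ is at most $c$. No design can reliably distinguish these laws from $P$. The \emph{local minimax risk} is
\[
\cR(P)=\sup_{c>0}\ \liminf_{n\to\infty}\ \inf_{\text{procedure},\,\hat\beta}\ \sup_{Q\in\mathcal N_n(c)}E_Q\min\{n\|\hat\beta-\beta(Q)\|^2,\ c\}.
\]
The second measure involves no neighborhoods. A confidence set $\cC$ is \emph{honest} if $Q(\beta(Q)\in\cC)\ge0.95$ for every $Q\in\cP$, and we ask how small its diameter can be under $P$.

It remains to define the variance criterion. For a square-integrable $\R^d$-valued function $g$ of $(X,S,Y)$, let $m_g=E[g\mid Z]$ and $\sigma_g^2=E[\|g-m_g\|^2\mid Z]$. The full-data influence functions and the normalized sampling weights are
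\begin{align*}
\cF&=\{\varphi(X,Y)\in L^2:\ E[\varphi\mid X]=0,\ E[\varphi U^T]=I\},\\
\cW_\rho&=\{w(Z)\ge0:\ Ew\le1,\ \rho w\le1\}.
\end{align*}
With the convention $0/0=0$, set
\begin{equation}\label{e:v}
V_\rho(\varphi,w)=\rho E\|m_\varphi\|^2+E\frac{\sigma_\varphi^2}{w},
\qquad v_P(\rho)=\inf_{\varphi\in\cF,\ w\in\cW_\rho}V_\rho(\varphi,w).
\end{equation}
The function $V_\rho$ is the A-criterion, scaled by $n$, of the augmented inverse probability weighted estimator of Robins et al.\ (1994) with influence function $\varphi$ and sampling probabilities $\pi_i=\rho_nw(Z_i)$. It is jointly convex. For fixed $\varphi$, the best $w$ is the Neyman rule $w\propto\sigma_\varphi$, capped at $1/\rho$. We call $v_P(\rho)$ the \emph{variance bound}.

The estimator of Shen and Ning (2025) takes $\varphi=(EUU^T)^{-1}U$ and replaces $m_\varphi$ by a linear approximation, so its criterion is at least $v_P(\rho)$ under any weights. The ratio can be arbitrarily large. For example, let $X=1$, $Y\sim N(0,1)$ and $S=\operatorname{sign}(Y+\tau\zeta)$, with $\zeta\sim N(0,1)$ independent of $Y$. Then $V_\rho(Y,w)>1/3$ for all $w$, whereas $\varphi\propto\operatorname{sign}(Y)$ and $w=1$ give $v_P(\rho)\le2(\rho+\tau)$.

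\section{Algorithm and Asymptotic Properties}

\subsection{General Algorithm}

Algorithm 1 solves a finite version of \eqref{e:v} on a pilot sample. Pilot samples are standard in this literature, and the use of slowly refining partitions follows Bickel et al.\ (1991). Fix nested partitions $\mathcal A_k$ of the $(x,y)$-space and $\mathcal B_k$ of the $z$-space, each with $k$ cells, that generate the Borel sets as $k\to\infty$. Take $k=\lceil\log n\rceil$ and $n_0=\lceil n^{2/3}\rceil$. Let $\chi(x,y)\in\R^k$ be the vector of cell indicators of $\mathcal A_k$, and define
\[
\bar\chi_\beta(x)=E_\beta[\chi(x,Y)\mid X=x],\qquad D_\beta(x)=\partial\bar\chi_\beta(x)/\partial\beta^T.
\]

\medskip\noindent\textbf{Algorithm 1: Joint Optimization of the Design and the Estimator}
\begin{enumerate}
\item Measure the first $n_0$ responses. Let $\hat P$ denote the pilot average and $\tilde\beta$ the pilot maximum likelihood estimator (zero if it does not exist). Put $\psi=\chi-\bar\chi_{\tilde\beta}$ and $\hat D=\hat PD_{\tilde\beta}$. Let $\hat\mu(z)$ be the pilot mean of $\psi$ in the cell of $\mathcal B_k$ containing $z$ (zero if the cell is empty).
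\item Over $G\in\R^{d\times k}$ and functions $w$ constant on the cells of $\mathcal B_k$, minimize the trace of
\[
\Sigma(G,w)=\hat P\big[\rho_nG\hat\mu\hat\mu^TG^T+w^{-1}G(\psi-\hat\mu)(\psi-\hat\mu)^TG^T\big]
\]
subject to $G\hat D=I$, $\|G\|\le k$, $1/k\le w\le\min(k,1/\rho_n)$ and $\hat Pw\le1$. This is a convex program. Call the solution $(\hat G,\hat w)$ and put $\hat\Sigma=\Sigma(\hat G,\hat w)$.
\item Select each unit $i>n_0$ independently with probability $\pi_i=(1-1/k)\rho_n\hat w(Z_i)$, and return
\[
\hat\beta=\tilde\beta+\frac1{N-n_0}\sum_{i>n_0}\hat G\Big[\hat\mu(Z_i)+\frac{R_i}{\pi_i}\{\psi(X_i,Y_i)-\hat\mu(Z_i)\}\Big].
\]
If the program is infeasible or more than $n-n_0$ units are selected, measure nothing further and return $\tilde\beta$.
\end{enumerate}

\subsection{Asymptotic Normality of $\hat\beta$}

\begin{theorem}\label{t:upper}
Let $P\in\cP$ and $\rho\in[0,1]$. Along every sequence $Q_n\in\cP$ with $\KL(Q_n\|P)=O(1/n)$, Algorithm 1 satisfies
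\[
\tr\hat\Sigma\le v_P(\rho)+o_p(1),
\]
and the law of $\sqrt n\{\hat\beta-\beta(Q_n)\}$ given the pilot is within $o_p(1)$ of $N(0,\hat\Sigma)$ in the bounded Lipschitz metric. In particular, $\cR(P)\le v_P(\rho)$.
\end{theorem}

The theorem requires no working model for the surrogate, no smoothness of conditional moments and no upper limit on $N$.

\subsection{Optimality among All Adaptive Designs}

Let $u_n\ge1$ satisfy $P(|Y|>u_n)\le n^{-2}$ for large $n$. One can take $u_n=1$ in logistic regression, $u_n\asymp\sqrt{\log n}$ in linear regression, and $u_n=\log n$ in every case.

\begin{theorem}\label{t:lower}
Let $P\in\cP$. If
\begin{equation}\label{e:cond}
Nu_n=O(n^{3/2}),
\end{equation}
then $\cR(P)=v_P(\rho)$. Hence Algorithm 1 is locally asymptotically minimax among all procedures and estimators.
\end{theorem}

As in Armstrong (2022), we look for one submodel that is least favorable for all designs at once. Here its score has no closed form, and we obtain it by duality. The main difficulty arises when $\rho=0$. The score may be unbounded, so it must be truncated before it defines a family of probability laws. The truncation has to preserve the GLM exactly, and it then changes the law of the surrogates, which is observed $N$ times. Condition \eqref{e:cond} makes this change undetectable. The next section shows that no other argument can remove the condition.

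\section{Sampling from Larger Pools}

\subsection{Audit Algorithm}

Let the surrogate be real-valued and on the scale of $Y$. Algorithm 2 counts the units whose surrogates lie far in a tail, and uses its labels to check that their responses do too. This gives a lower bound on a tail probability, which the GLM converts into a constraint on $\beta$.

\medskip\noindent\textbf{Algorithm 2: Auditing Extreme Surrogates}

\noindent The inputs are a threshold $a>0$, a number $t\ge1$ and sets $O_1,\dots,O_d\subset\R^d$.
\begin{enumerate}
\item Compute $\tilde\beta$ as in Algorithm 1, and put $n_1=\lfloor(n-n_0)/(2d)\rfloor$.
\item For each $j\le d$ and $\varsigma\in\{-1,1\}$, let
\[
\mathcal E=\{(x,y):\ x\in O_j,\ \varsigma\{y-b'(x^T\tilde\beta)\}>a\}.
\]
Flag the units $i>n_0$ with $(X_i,S_i)\in\mathcal E$, and let $M$ be their number. Draw $n_1$ flagged units uniformly with replacement and measure them. Let $F$ count the draws with $(X_i,Y_i)\notin\mathcal E$. Put $M_{\mathcal E}=M\{1-2(F+t)/n_1\}_+$, or $M_{\mathcal E}=0$ if $M=0$.
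\item Return the set $\cC$ of all $\beta$ such that, for each of the $2d$ events,
\[
\mu_{\mathcal E}(\beta):=\sum_{i>n_0}P_\beta\{(X_i,Y_i)\in\mathcal E\mid X_i\}\ \ge\ M_{\mathcal E}-\sqrt{2tM_{\mathcal E}}.
\]
\end{enumerate}

Lemma~\ref{l:cover} in the Appendix shows that $\cC$ covers with probability at least $1-4de^{-t}$ under every $Q\in\cP$. A poor surrogate can make the set large, but cannot make it invalid.

\subsection{Linear Regression}

Let $Y=X^T\beta_0+\xi$, with $\xi\sim N(0,1)$ independent of $X$. Consider a surrogate that either extracts the response correctly or returns a default value. For a function $\eta:[0,\infty)\to(0,1]$, let $P^\eta$ be the law under which, given $(X,Y)$,
\[
S=\begin{cases}Y&\text{with probability }1-\eta(|\xi|),\\ 0&\text{with probability }\eta(|\xi|).\end{cases}
\]
A function $\eta$ that tends to zero describes an algorithm that seldom misses a very abnormal value. The analyst is not told that the surrogate has this form. The variance bound $v_{P^\eta}(0)$ is positive whenever $E[\xi^2/\eta(|\xi|)]<\infty$ (Lemma~\ref{l:pos}). In that case the variance calculation predicts that no design can improve on the rate $n^{-1/2}$.

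\begin{theorem}\label{t:sharp}
In linear regression, fix any covariate law allowed in $\cP$ and any $\beta_0$, and let $n/N\to0$. Then $\cR(P)=v_P(0)$ for every surrogate if and only if
\[
N\sqrt{\log n}=O(n^{3/2}).
\]
If this condition fails, there is an $\eta$ with $\cR(P^\eta)=0<v_{P^\eta}(0)$.
\end{theorem}

The next theorem gives the size of the failure. It concerns honest confidence sets, so the improvement is not an instance of Hodges superefficiency.

\begin{theorem}\label{t:rates}
Let $N=\lceil n^\kappa\rceil$ with $\kappa>1$, and define
\[
\gamma(\kappa)=\begin{cases}1/2,&\kappa\le3/2,\\ \kappa/3,&3/2\le\kappa\le3,\\ 1,&\kappa\ge3.\end{cases}
\]
\begin{enumerate}
\item[(i)] In any GLM, let $P\in\cP$ have $v_P(0)>0$. For all procedures, all honest sets $\cC_n$ and all $\delta>0$,
\[
\liminf_nP\big(\diam\cC_n\ge n^{-\gamma(\kappa)-\delta}\big)\ge0.9.
\]
\item[(ii)] In linear regression, take any covariate law allowed in $\cP$, any $\beta_0$, and $\eta(r)=\frac14(1+r^2)^2e^{-r^2/2}$. Then $v_{P^\eta}(0)>0$, and there are honest sets, constructed without knowledge of $\beta_0$, with
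\[
P^\eta\big(\diam\cC_n\le n^{-\gamma(\kappa)+\delta}\big)\to1\quad\text{for all }\delta>0.
\]
For $\kappa>3/2$ they are given by Algorithm 2 with $a=\sqrt{(2/3)\log N}$.
\end{enumerate}
\end{theorem}

Informally, the exponents arise as follows. Suppose that the surrogate misses a fraction $\eta$ of a tail of mass $\epsilon$. Counting flagged units estimates this mass with relative error $\eta+(N\epsilon)^{-1/2}$, and an audit that finds no false flags adds $1/n$. A positive variance bound forces $\eta\gtrsim\epsilon$. The best balance is $\eta\approx\epsilon\approx N^{-1/3}$, which beats $n^{-1/2}$ exactly when $N\gg n^{3/2}$.

The use of tails is related to identification at infinity in selection models (Chamberlain, 1986; Heckman, 1990), and to the identification of normal models with nonignorable missingness (Miao et al., 2016). In those problems the recorded values are assumed correct. Here their correctness has to be verified with labels.

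Under $P^\eta$, every audited unit has $\sigma_\varphi(Z)=0$ for all $\varphi\in\cF$, so Neyman allocation would never select it. Mixing in uniform sampling does not help, as the following general result shows.

\begin{theorem}\label{t:diffuse}
In any GLM, let $v_P(0)>0$ and let $N$ be arbitrary. Let $\mathcal J$ be a set of units determined by the seed alone, with $E|\mathcal J|\le\bar n$ for some $\bar n\ge n$. Suppose that, with $P$-probability tending to one, a procedure measures only units in $\mathcal J$. Then all honest sets based on it satisfy $\liminf_nP(\diam\cC_n\ge r_n)\ge0.9$ whenever $r_n=o(\bar n^{-1/2})$.
\end{theorem}

Independent sampling with $\pi_i\le\bar n/N$ has this form, since it thins a uniform sample. A uniform pilot can be added to $\mathcal J$. Under $P^\eta$, the Neyman weights for the GLM score allow $\bar n=O(n)$, and the oracle weights of Shen and Ning (2025) allow $\bar n=O(n\sqrt{\log N})$. In the example of Theorem~\ref{t:rates} with $N=n^2$, these designs therefore cannot give honest sets smaller than $n^{-1/2-o(1)}$, whatever the estimator. Auditing gives $n^{-2/3+o(1)}$.

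\subsection{Logistic Regression}

A binary response has no tails to audit. Let $p(x)=b'(x^T\beta_0)$, and let
\[
\alpha(x)=\int\sqrt{dP(s\mid Y=1,X=x)\,dP(s\mid Y=0,X=x)}
\]
be the Hellinger affinity between the surrogate distributions of cases and controls.

\begin{theorem}\label{t:logit}
In logistic regression, suppose that $\alpha(X)$ is bounded away from zero and $n/N\to0$. Then, however fast $N$ grows,
\[
\cR(P)=v_P(0)=\inf_{\lambda(X)\ge0,\ E\lambda\le1}\tr\Big\{\Big(E\Big[\lambda\,\frac{p(1-p)}{\alpha^2}XX^T\Big]\Big)^{-1}\Big\}.
\]
\end{theorem}

This is the classical A-optimal design problem with the information at $x$ multiplied by $\alpha(x)^{-2}$. If $\alpha$ is constant, the surrogate multiplies the number of labels needed for a given accuracy by $\alpha^2$ in the limit.

\section{Conclusion}

For pools of size up to about $n^{3/2}$, the best use of a surrogate in a GLM is found by solving the convex problem \eqref{e:v}. For larger pools this principle can fail even in the rate of convergence, because labels can be worth more for verifying the surrogate than for correcting it.

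Our results assume a fixed dimension, bounded covariates and a correct GLM. The last assumption matters: gains from a full likelihood can be sensitive to misspecification (Lumley, 2017), and Algorithm 2 relies on the tails of the model. We have proved that the threshold is sharp only for linear regression. Theorem~\ref{t:rates} gives the best exponent over all surrogates with a positive variance bound. Finding the optimal rate for each individual surrogate beyond the threshold remains open.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

Bickel, P. J., Y. Ritov, and J. A. Wellner (1991). Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. \emph{Annals of Statistics} 19.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{Journal of Econometrics} 32.

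Chen, J. and N. E. Breslow (2004). Semiparametric efficient estimation for the auxiliary outcome problem with the conditional mean model. \emph{Canadian Journal of Statistics} 32.

Chen, T. and T. Lumley (2022). Optimal sampling for design-based estimators of regression models. \emph{Statistics in Medicine} 41.

Chen, Y.-H. and H. Chen (2000). A unified approach to regression analysis under double-sampling designs. \emph{Journal of the Royal Statistical Society B} 62.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.

Heckman, J. (1990). Varieties of selection bias. \emph{American Economic Review} 80.

Kallus, N. and X. Mao (2020). On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. arXiv:2003.12408.

Lumley, T. (2017). Robustness of semiparametric efficiency in nearly-true models for two-phase samples. arXiv:1707.05924.

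Miao, W., P. Ding, and Z. Geng (2016). Identifiability of normal and normal mixture models with nonignorable missing data. \emph{Journal of the American Statistical Association} 111.

Pepe, M. S. (1992). Inference using surrogate outcome data and a validation sample. \emph{Biometrika} 79.

Robins, J. M., A. Rotnitzky, and L. P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association} 89.

Shen, Y. and Y. Ning (2025). Optimal sampling for generalized linear model under measurement constraint with surrogate variables. arXiv:2501.00972.

Tao, R., D. Zeng, and D.-Y. Lin (2020). Optimal designs of two-phase studies. \emph{Journal of the American Statistical Association} 115.

Tong, J., et al.\ (2020). An augmented estimation procedure for EHR-based association studies accounting for differential misclassification. \emph{Journal of the American Medical Informatics Association} 27.

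Wang, H., R. Zhu, and P. Ma (2018). Optimal subsampling for large sample logistic regression. \emph{Journal of the American Statistical Association} 113.

Wang, R., Q. Wang, and W. Miao (2023). A maximin optimal approach for sampling designs in two-phase studies. arXiv:2312.10596.

Xu, Z., D. Witten, and A. Shojaie (2025). A unified framework for semiparametrically efficient semi-supervised learning. arXiv:2502.17741.

Zhang, T., Y. Ning, and D. Ruppert (2021). Optimal sampling for generalized linear models under measurement constraints. \emph{Journal of Computational and Graphical Statistics} 30.

Zrnic, T. and E. J. Cand\`es (2024). Active statistical inference. \emph{International Conference on Machine Learning}.
\par\endgroup

\section*{Appendix}

\subsection*{Notation}

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm. Constants $C$ may change from line to line and may depend on $P$, but not on $n$, $N$ or the procedure. We write $Q_Z$ for the law of $Z$ under $Q$, and $\bar\Phi$ for the standard normal upper tail. Since $b$ is finite on $\R$ and $X$ is bounded, $Ee^{c|Y|}<\infty$ for every $c$.

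\subsection*{Proof of Theorem \ref{t:upper} (Asymptotic Normality)}

Write $\beta_n=\beta(Q_n)$. The divergence of $f_{\beta_n}(\cdot\mid x)$ from $f_{\beta_0}(\cdot\mid x)$ is at least $C^{-1}\min\{1,(x^T(\beta_n-\beta_0))^2\}$, and $E_{Q_n}XX^T\to EXX^T$. Hence $\beta_n-\beta_0=O(n^{-1/2})$. Since $n_0\KL(Q_n\|P)\to0$, statements in probability about the pilot may be proved under $P$. In particular, $\tilde\beta-\beta_0=O_p(n^{-1/3})$.

Let $\Delta$ stand for any term of order $O_p(k^Cn^{-1/3})$, and put $\psi_0=\chi-\bar\chi_{\beta_0}$. Because $\|\chi\|=1$, the first two derivatives of $\bar\chi_\beta$ near $\beta_0$ are bounded uniformly in $x$ and $k$. Chebyshev's and Pinsker's inequalities therefore give the following fact, simultaneously for all cells $B$ of $\mathcal B_k$.

\smallskip\noindent
$(*)$ The $\hat P$-averages of $\one_B$, $\one_B\psi$, $\one_B\psi\psi^T$ and $D_{\tilde\beta}$, and their $Q_n$-expectations with the pilot held fixed, are within $\Delta$ of the $P$-expectations of $\one_B$, $\one_B\psi_0$, $\one_B\psi_0\psi_0^T$ and $D_{\beta_0}$, respectively.

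\medskip\noindent\emph{Value of the program.} For feasible $w$, the function $1/w-\rho_n$ is nonnegative and constant on cells. Thus
\begin{equation}\label{e:min}
\tr\Sigma(G,w)=\min_\mu\hat P\big[\rho_n\|G\psi\|^2+(1/w-\rho_n)\|G(\psi-\mu)\|^2\big],
\end{equation}
where $\mu$ ranges over functions constant on cells.

Fix $(\varphi,w)\in\cF\times\cW_\rho$ with finite criterion. Replacing $w$ by $(1-2\epsilon)\min(w,1/\epsilon)+\epsilon$ changes $1/w$ to at most $(1/w+\epsilon)/(1-2\epsilon)$. At an arbitrarily small cost, we may therefore assume that $w$ is bounded above and away from zero, $Ew<1$, and $\rho\sup w<1$.

For fixed $j$, put $w_j=E[w\mid\mathcal B_j]$ and
\[
\varphi_j'=E[\varphi\mid\mathcal A_j]-E\{E[\varphi\mid\mathcal A_j]\mid X\},\qquad
\varphi_j=(E[\varphi_j'U^T])^{-1}\varphi_j'.
\]
By martingale convergence, $\varphi_j$ is defined for large $j$, $\varphi_j\to\varphi$ and $E[\varphi_j\mid\mathcal B_j]\to m_\varphi$ in $L^2$, and $w_j\to w$ almost surely. For $k\ge j$ we can write $\varphi_j=G_*\psi_0$, with $\|G_*\|=O(\sqrt k)$ and $G_*ED_{\beta_0}=I$. By $(*)$, the pair $((G_*\hat D)^{-1}G_*,w_j)$ is feasible with probability tending to one. Taking $\mu=E[\psi_0\mid\mathcal B_j]$ in \eqref{e:min} gives
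\[
\tr\hat\Sigma\le\rho E\|\varphi_j\|^2+E\big[(1/w_j-\rho)\|\varphi_j-E[\varphi_j\mid\mathcal B_j]\|^2\big]+o_p(1).
\]
The deterministic part tends to $V_\rho(\varphi,w)$ as $j\to\infty$. This proves the first claim.

\medskip\noindent\emph{Limit law.} Condition on the pilot. By $(*)$, the number of selected units is binomial with mean at most $n(1-1/k)(1+\Delta)$. It is therefore at most $n-n_0$ with probability tending to one.

Let $\zeta_i$ be the summands in the definition of $\hat\beta$. They are conditionally i.i.d. A Taylor expansion, $(*)$ and $\hat G\hat D=I$ give
\[
E_{Q_n}\zeta_i=\hat G\,E_{Q_n}[\bar\chi_{\beta_n}-\bar\chi_{\tilde\beta}]=\beta_n-\tilde\beta+O_p(k^Cn^{-2/3}).
\]
So the conditional bias of $\hat\beta$, ignoring the budget cutoff, is $o_p(n^{-1/2})$. Since $\zeta_i=\hat G\psi+(R_i/\pi_i-1)\hat G(\psi-\hat\mu)$, fact $(*)$ and $\tr\hat\Sigma=O_p(1)$ also give
\[
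\rho_nE_{Q_n}\zeta_i\zeta_i^T=\rho_n\hat G\,E_{Q_n}\big[\psi\psi^T+(1/\pi_i-1)(\psi-\hat\mu)(\psi-\hat\mu)^T\big]\hat G^T=\hat\Sigma+o_p(1).
\]
Finally, $\sqrt n\|\zeta_i\|/(N-n_0)\le Ck^2/\sqrt n\to0$. The Lindeberg theorem, applied along subsequences on which $\hat\Sigma$ converges, proves the second claim.

Measuring the first $n$ units is a procedure, so every $Q\in\mathcal N_n(c)$ has $\KL(Q\|P)\le c/n$. The loss in $\cR(P)$ is bounded and Lipschitz, and hence $\cR(P)\le v_P(\rho)$. \qed

\subsection*{Proof of Theorem \ref{t:lower} (Optimality)}

We may assume that $v=v_P(\rho)>0$. For $\rho>0$ define
\[
J_\rho(g)=\rho^{-1}E\|m_g\|^2+\sup_{w\in\cW_\rho}E[w\sigma_g^2].
\]
Then $J_\rho^{1/2}$ is a norm, and $J_\rho(g)\le E\|g\|^2/\rho$.

\begin{lemma}[A score that is least favorable for all designs]\label{l:dual}
If $v=v_P(\rho)>0$, there are an $\R^d$-valued $h\in L^2(P)$ and a $d\times d$ matrix $A$ with
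\[
E[h\mid X,Y]=AU,\qquad\tr A=\sqrt v.
\]
If $\rho>0$, then $J_\rho(h)\le1$. If $\rho=0$, then $m_h=0$ and $\sigma_h\le1$ almost surely.
\end{lemma}

\begin{proof}
For $g\in L^2(P)$ put $|g|_\rho^2=\rho E\|m_g\|^2+\inf_{w\in\cW_\rho}E[\sigma_g^2/w]$. This function is convex, being a partial infimum of a jointly convex function, and it is homogeneous of degree two. Thus $|\cdot|_\rho$ is a seminorm. Taking $w=1$ shows that it is at most the $L^2$ norm.

Write $\cF=\varphi_0+\cF_0$, where $\varphi_0=(EUU^T)^{-1}U$ and $\cF_0$ is a linear space. The linear functional $c\varphi_0+f\mapsto c\sqrt v$, for $f\in\cF_0$, is dominated by $|\cdot|_\rho$. By the Hahn--Banach and Riesz theorems, there is an $h$ with $E[h^Tg]\le|g|_\rho$ for all $g$, and $E[h^T\varphi]=\sqrt v$ for all $\varphi\in\cF$. The function $E[h\mid X,Y]$ is orthogonal to $\cF_0$, so it equals $h_0(X)+AU$ for some $h_0$ and $A$. Testing against $\varphi_0$ gives $\tr A=\sqrt v$.

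Suppose that $\rho>0$. For $w\in\cW_\rho$, put $g=m_h/\rho+w(h-m_h)$ and $x=E\|m_h\|^2/\rho+E[w\sigma_h^2]$. Then $x=E[h^Tg]\le|g|_\rho\le\sqrt x$, so $J_\rho(h)\le1$. Subtracting $h_0=E[m_h\mid X]$ from $h$ does not increase $J_\rho$.

Suppose that $\rho=0$. The choice $g=m_h$ gives $m_h=0$, and hence $h_0=0$. The choice $g=wh$ with bounded $w\in\cW_0$ gives $E[w\sigma_h^2]\le1$, and hence $\sigma_h\le1$.
\end{proof}

The next lemma is the source of the threshold.

\begin{lemma}[Truncation that preserves the GLM]\label{l:trunc}
Under \eqref{e:cond}, there are functions $s_n$ with $E[s_n\mid X,Y]=0$, $\sup\|s_n\|=o(\sqrt n)$ and $E\|s_n\|^2\le E\|h\|^2$, such that $h_n=AU+s_n$ satisfies $J_{\rho_n}(h_n)\le1+o(1)$.
\end{lemma}

\begin{proof}
Condition \eqref{e:cond} says that $\rho_n\ge u_n/(C\sqrt n)$. Let
\[
\delta_n=E[\|h\|^2\one\{\|h\|>n^{1/3}\}]\to0,\qquad T=n^{1/3}+\sqrt{n\delta_n}=o(\sqrt n).
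\]
Define
\[
H=\{\|h\|\le T\},\qquad e_n=E[\|h\|\one_{H^c}\mid X,Y],\qquad B=\{e_n>1+\|AU\|\}.
\]
Then $P(B)\le Ee_n\le\delta_n/T=o(n^{-1/2})$ and $P(H^c)=O(n^{-2/3})$. In particular, $P(H^c\cup B)=o(\rho_n)$. Set
\[
s_n=\one_{B^c}\big(h\one_H-E[h\one_H\mid X,Y]\big).
\]
Since $B$ is determined by $(X,Y)$, the three properties of $s_n$ hold. Moreover $h_n=h'+h''$, where
\[
h'=h\one_{H\cap B^c},\qquad h''=\one_{B^c}E[h\one_{H^c}\mid X,Y]+\one_BAU.
\]

By the definition of $B$, we have $\|h''\|\le\min\{e_n,1+\|AU\|\}$ both on $B$ and off it. Therefore
\[
E\|h''\|^2\le Cu_nEe_n+E[(1+\|AU\|)^2\one\{|Y|>u_n\}]=o(u_n/\sqrt n)+O(1/n)=o(\rho_n).
\]
Thus $J_{\rho_n}(h'')\to0$, and it remains to bound $J_{\rho_n}(h')$.

If $\rho>0$, then $h'\to h$ in $L^2$ and $J_{\rho_n}(h)\le\max(1,\rho/\rho_n)J_\rho(h)$, which suffices. If $\rho=0$, then $\sigma_{h'}^2\le E[\|h\|^2\mid Z]\le1$. Also $m_{h'}=-E[h\one_{H^c\cup B}\mid Z]$, so the Cauchy--Schwarz inequality gives $\|m_{h'}\|^2\le P(H^c\cup B\mid Z)$. Hence $J_{\rho_n}(h')\le1+P(H^c\cup B)/\rho_n=1+o(1)$.
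\end{proof}

\begin{lemma}[Information in the transcript]\label{l:family}
Assume \eqref{e:cond} and fix $c_0>0$. For large $n$ there are laws $Q_\theta\in\cP$, indexed by $\theta\in\R^d$ with $\|\theta\|\le c_0/\sqrt n$, such that $Q_0=P$ and $\beta(Q_\theta)=\beta_0+A^T\theta$. Uniformly over $\theta$ and over procedures:
\begin{enumerate}
\item[(i)] the Fisher information of the transcript has trace at most $n(1+o(1))$;
\item[(ii)] the divergence of the transcript law under $Q_\theta$ from that under $P$ is at most $Cn\|\theta\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\beta_\theta=\beta_0+A^T\theta$, $L_\theta=f_{\beta_\theta}(Y\mid X)/f_{\beta_0}(Y\mid X)$, and
\[
\ell=\frac{dQ_\theta}{dP}=L_\theta(1+\theta^Ts_n),\qquad q=E[\ell\mid Z].
\]
The factor $1+\theta^Ts_n$ tends to one uniformly, and $E[\ell\mid X,Y]=L_\theta$. So $Q_\theta\in\cP$ and $\beta(Q_\theta)=\beta_\theta$. With $U_\theta=X\{Y-b'(X^T\beta_\theta)\}$, the gradient in $\theta$ satisfies
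\begin{equation}\label{e:grad}
\nabla\ell-h_n=(L_\theta AU_\theta-AU)+L_\theta AU_\theta\,\theta^Ts_n+(L_\theta-1)s_n.
\end{equation}

Let $\Gamma=\{|Y|\le\log^2n\}$. Call a quantity \emph{negligible} if it is $O(n^{-j})$ for every $j$. The probability $P(\Gamma^c)$ is negligible. For large $n$, each of $\ell$, $1/\ell$, $\|\nabla\ell\|/\sqrt n$ and $\|h_n\|/\sqrt n$ is at most $Ce^{|Y|}$. By H\"older's and Jensen's inequalities, events of negligible probability therefore contribute negligibly to the expectations below.

On $\Gamma$ we have $\ell=1+o(1)$ uniformly, and the norm of \eqref{e:grad} is at most $Cn^{-1/2}(\log n)^4(1+\|s_n\|)$. Consequently,
\begin{equation}\label{e:close}
E\|\nabla\ell-h_n\|^2=O(n^{-1}\log^8n)=o(\rho_n).
\end{equation}
Write $J_{\rho_n}(h_n)=J'+J''$, where $J'=E\|m_{h_n}\|^2/\rho_n$.

The density of the transcript relative to its law under $P$ is $\prod_iq(Z_i)\prod_{R_i=1}(\ell/q)(Z_i,Y_i)$. It is positive and smooth in $\theta$. Given everything seen so far, a newly measured response has law $Q_\theta(\cdot\mid Z_i)$. The scores of the successive factors are therefore martingale differences, and the trace of the information is
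\begin{equation}\label{e:info}
NE\frac{\|\nabla q\|^2}{q}+nE_\theta\big[w(Z)\tr\operatorname{Var}_\theta(\nabla\log\ell\mid Z)\big],
\end{equation}
where $w(z)=n^{-1}\sum_iQ_\theta(R_i=1\mid Z_i=z)$. We have $w\le1/\rho_n$ and $E_\theta w\le1$. It follows that $Ew\le(1+o(1))E_\theta w+P(\Gamma^c)/\rho_n\le1+o(1)$, and so
\begin{equation}\label{e:w}
E[w\|h_n-m_{h_n}\|^2]\le J''+o(1),\qquad E[w\|m_{h_n}\|^2]\le J',\qquad E[w\|\nabla\ell-h_n\|^2]=o(1).
\end{equation}

For the first term of \eqref{e:info}, we use $\nabla q=E[\nabla\ell\mid Z]$ and \eqref{e:close} to get $E\|\nabla q\|^2\le\rho_n(J'+o(1))$. On the event $\{P(\Gamma^c\mid Z)\le1/n\}$ we have $q\ge1-o(1)$. Its complement has negligible probability, and there we use $\|\nabla q\|^2/q\le E[\|\nabla\ell\|^2/\ell\mid Z]$. So the first term is at most $n(J'+o(1))$.

For the second term, bound the conditional variance by the second moment about $m_{h_n}$. This gives $nE[w\|\nabla\ell-\ell m_{h_n}\|^2/\ell]$. Now
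\[
\nabla\ell-\ell m_{h_n}=(h_n-m_{h_n})+(\nabla\ell-h_n)+(1-\ell)m_{h_n}.
\]
Restricting to $\Gamma$ and applying \eqref{e:w} bounds the second term by $n(J''+o(1))$. Lemma~\ref{l:trunc} now yields (i).

For (ii), use the chain rule and the inequalities $0\le x\log x-x+1\le(x-1)^2$. They bound the divergence by $NE(q-1)^2+nE[w(\ell-1)^2]$. The estimates above give $E\|\nabla q\|^2\le C\rho_n$ and $E[w\|\nabla\ell\|^2]\le C$ at every point of the segment from $0$ to $\theta$, with $w$ held fixed. Integrating along this segment proves (ii).
\end{proof}

We finish with the van Trees argument (Gill and Levit, 1995). Fix a smooth density supported in the unit ball whose Fisher information has finite trace $I_0$. Rescale it to radius $c_0/\sqrt n$ and use it as a prior for $\theta$. By Lemma~\ref{l:family}(ii), all $Q_\theta$ lie in $\mathcal N_n(c)$ when $c$ is large enough.

Project a given estimator onto the convex set $\{\beta_\theta:\|\theta\|\le c_0/\sqrt n\}$. This does not increase the loss, and it makes the truncation inactive once $c\ge4c_0^2\|A\|^2$. Let $\Lambda$ be the gradient in $\theta$ of the log joint density of $\theta$ and the transcript, and let $\mathbb E$ denote expectation under this joint law. Integration by parts gives $\mathbb E[(\hat\beta-\beta_\theta)^T\Lambda]=\tr A$. Lemma~\ref{l:family}(i) gives $\mathbb E\|\Lambda\|^2\le n(1+I_0/c_0^2+o(1))$. By the Cauchy--Schwarz inequality,
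\begin{equation}\label{e:vt}
n\,\mathbb E\|\hat\beta-\beta_\theta\|^2\ge\frac{v}{1+I_0/c_0^2+o(1)}.
\end{equation}
Letting $n\to\infty$ and then $c_0\to\infty$ gives $\cR(P)\ge v$. Theorem~\ref{t:upper} gives the reverse inequality. \qed

\subsection*{Proof of Theorem \ref{t:sharp} (Sharpness of the Threshold)}

\begin{lemma}[Coverage]\label{l:cover}
For every GLM, every $Q\in\cP$ and all inputs, Algorithm 2 satisfies $Q(\beta(Q)\in\cC)\ge1-4de^{-t}$.
\end{lemma}

\begin{proof}
Fix one of the events $\mathcal E$. Let $W$ count the units $i>n_0$ with $(X_i,Y_i)\in\mathcal E$. If $M>0$, let $f$ be the fraction of flagged units with $(X_i,Y_i)\notin\mathcal E$. Given all the data, $F$ is binomial$(n_1,f)$, so the conditional mean of $e^{-F}$ is at most $e^{-n_1f/2}$. By Markov's inequality, $f\le2(F+t)/n_1$ except with probability $e^{-t}$. On this event, and also when $M=0$, we have $M_{\mathcal E}\le W$.

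Given the pilot and the covariates, $W$ is a sum of independent Bernoulli variables with mean $\mu=\mu_{\mathcal E}(\beta(Q))$. The Chernoff bound $\Pr(W\ge x)\le\exp\{-(x-\mu)^2/(2x)\}$, for $x>\mu$, shows that $\mu\ge W-\sqrt{2tW}$ except with probability $e^{-t}$. The function $x\mapsto(x-\sqrt{2tx})_+$ is nondecreasing. A union bound over the $2d$ events completes the proof.
\end{proof}

\begin{lemma}[Positive variance bound]\label{l:pos}
If $I_\eta=E[\xi^2/\eta(|\xi|)]<\infty$, then $v_{P^\eta}(0)>0$.
\end{lemma}

\begin{proof}
Let $\varphi\in\cF$, $m(X)=E[\varphi\mid X,S=0]$ and $\bar\eta=E\eta(|\xi|)$. Since $E[\xi\mid X]=0$, the conditional Cauchy--Schwarz inequality gives
\[
d=E[(\varphi-m)^TX\xi]\le K\sqrt{I_\eta}\ E\sqrt{E[\eta(|\xi|)\|\varphi-m\|^2\mid X]}=K\sqrt{I_\eta/\bar\eta}\ E\sigma_\varphi.
\]
The last step uses $P(S=0\mid X)=\bar\eta$ and $\sigma_\varphi=0$ on $\{S\ne0\}$. Hence $V_0(\varphi,w)\ge(E\sigma_\varphi)^2\ge d^2\bar\eta/(K^2I_\eta)$ for every $w\in\cW_0$.
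\end{proof}

Choose linearly independent points $x_1,\dots,x_d$ in the support of $X$. There is a $c_1>0$ with $\max_j|x_j^Tu|\ge2c_1\|u\|$ for all $u\in\R^d$. Let $O_j$ be the open ball of radius $c_1$ about $x_j$. Each $O_j$ has positive probability, and for every $u$ there are $j$ and $\varsigma$ such that
\begin{equation}\label{e:cells}
\varsigma x^Tu\le-c_1\|u\|\quad\text{for all }x\in O_j.
\end{equation}

\begin{lemma}[Diameter]\label{l:size}
Run Algorithm 2 with these sets, with $a\to\infty$, $a=o(n^{1/3})$ and $t\to\infty$. Put
\[
\eta_*=\sup_{r\ge a-1/a}\eta(r),\qquad\varepsilon_n=\eta_*+\sqrt{\frac{t}{N\bar\Phi(a)}}+\frac tn.
\]
If $\varepsilon_n\to0$, then $\diam\cC\le C\varepsilon_n/a$ with $P^\eta$-probability tending to one.
\end{lemma}

\begin{proof}
With probability tending to one, $K\|\tilde\beta-\beta_0\|\le1/a$ and each $O_j$ contains at least $N/C$ of the covariates outside the pilot. Condition on such a pilot and such covariates. For the event $\mathcal E$ indexed by $(j,\varsigma)$, put $a_i=a+\varsigma X_i^T(\tilde\beta-\beta_0)$, so that $|a_i-a|\le1/a$. Then
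\[
\mu_{\mathcal E}(\beta)=\sum_{i>n_0,\ X_i\in O_j}\bar\Phi\{a_i-\varsigma X_i^T(\beta-\beta_0)\}.
\]
Since $\bar\Phi(a+1/a)\ge\bar\Phi(a)/C$, the value $\mu_0=\mu_{\mathcal E}(\beta_0)$ is at least $N\bar\Phi(a)/C$.

For large $a$, no unit with $S_i=0$ is flagged. Every flagged unit therefore has $S_i=Y_i$, and $F=0$. The count $M$ is a sum of independent Bernoulli variables with mean between $(1-\eta_*)\mu_0$ and $\mu_0$. By Chebyshev's inequality, it lies within $\sqrt{t\mu_0}$ of its mean except with probability $1/t$. Thus, with probability tending to one, all $2d$ events satisfy
\[
M_{\mathcal E}-\sqrt{2tM_{\mathcal E}}\ge(1-C\varepsilon_n)\mu_{\mathcal E}(\beta_0).
\]

Now let $\beta\in\cC$, and choose $\mathcal E$ by applying \eqref{e:cells} to $u=\beta-\beta_0$. The inequality $\bar\Phi(x+y)\le e^{-xy}\bar\Phi(x)$, for $x,y\ge0$, gives
\[
1-C\varepsilon_n\le\frac{\mu_{\mathcal E}(\beta)}{\mu_{\mathcal E}(\beta_0)}\le\exp\{-c_1(a-1/a)\|\beta-\beta_0\|\}.
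\]
Hence $\|\beta-\beta_0\|\le C\varepsilon_n/a$.
\end{proof}

If $N\sqrt{\log n}=O(n^{3/2})$, Theorem~\ref{t:lower} applies. Otherwise choose a subsequence $(n_k,N_k)$, now indexed by $k\ge2$, such that $\lambda_k=\sqrt{\log n_k}$ satisfies $\lambda_k^2\ge k$ and $N_k\lambda_k\ge k^7n_k^{3/2}$. Define $\eta_k$ and $a_k$ by
\[
\eta_k=\frac{\lambda_k}{k\sqrt{n_k}},\qquad\bar\Phi(a_k)=\frac1{k^3\lambda_k\sqrt{n_k}}.
\]
Then $a_k\asymp\lambda_k\to\infty$. Let $\eta(r)$ be the minimum of $1/2$ and the finitely many $\eta_k$ with $a_k-1/a_k\le r$. Gaussian tail estimates give
\[
I_\eta\le2+\sum_k\frac{E[\xi^2\one\{|\xi|\ge a_k-1/a_k\}]}{\eta_k}\le2+C\sum_k\frac{a_k^2\bar\Phi(a_k)}{\eta_k}\le2+C\sum_kk^{-2}<\infty.
\]
So $v_{P^\eta}(0)>0$ by Lemma~\ref{l:pos}.

Run Algorithm 2 with $a=a_k$ and $t=k$. Since $\eta_*\le\eta_k$,
\[
\frac{\sqrt{n_k}\,\varepsilon_{n_k}}{a_k}\le C\Big(\frac1k+k^2\sqrt{\frac{n_k^{3/2}}{N_k\lambda_k}}+\frac{k}{\sqrt{n_k}}\Big)\to0.
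\]
By Lemma~\ref{l:size}, there are $r_k=o(n_k^{-1/2})$ such that the event $\Omega_k=\{\diam\cC>r_k\}$ has $P^\eta(\Omega_k)\to0$. For $Q\in\mathcal N_{n_k}(c)$, the data processing inequality gives
\[
Q(\Omega_k)\le\frac{c+\log2}{\log\{1/P^\eta(\Omega_k)\}}\to0.
\]
Let $\hat\beta$ be a measurable choice of a point of the closed set $\cC$, or zero if it is empty. Together with Lemma~\ref{l:cover}, the last display shows that $Q(\|\hat\beta-\beta(Q)\|>r_k)\to0$ uniformly over $\mathcal N_{n_k}(c)$. Hence $\cR(P^\eta)=0$. \qed

\subsection*{Proof of Theorem \ref{t:rates} (Rates)}

We use the standard two-point argument. Suppose that $Q_n\in\cP$, and that the transcript laws under $Q_n$ and $P$ have total variation distance tending to zero. Under $P$, an honest set then contains both $\beta_0$ and $\beta(Q_n)$ with probability at least $0.9-o(1)$. So
\begin{equation}\label{e:two}
\liminf_nP\big(\diam\cC_n\ge\|\beta(Q_n)-\beta_0\|\big)\ge0.9.
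\end{equation}

\noindent\emph{Part (i), $\kappa\le3$.} Write $\gamma=\gamma(\kappa)$, so that $2\gamma<\kappa\le3\gamma$. It suffices to treat $\delta<\kappa-2\gamma$. Put $n'=\lceil n^{2\gamma+\delta}\rceil\ge n$. Then $n'/N\to0$ and $N\log n'=O(n'^{3/2})$. Every procedure with budget $n$ also has budget $n'$, so we may apply Lemma~\ref{l:family} to the pairs $(n',N)$. Since $A\ne0$, we can choose $\theta$ along a fixed direction with $\|A^T\theta\|=n^{-\gamma-\delta}$. The transcript divergence is at most $Cn'\|\theta\|^2=O(n^{-\delta})$, and \eqref{e:two} applies.

\medskip\noindent\emph{Part (i), $\kappa>3$.} Choose $\beta'$ with $\|\beta'-\beta_0\|=n^{-1-\delta}$, and let $L=f_{\beta'}(Y\mid X)/f_{\beta_0}(Y\mid X)$. Given $(X,S,Y)\sim P$, set $Y'=Y$ with probability $\min(1,L)$. Otherwise draw $Y'$ from the density proportional to $(f_{\beta'}-f_{\beta_0})_+(\cdot\mid X)$. The law $Q_n$ of $(X,S,Y')$ belongs to $\cP$ and has coefficient $\beta'$. The conditional probability that $Y'\ne Y$ is at most $(-\log L)_+\le Cn^{-1-\delta}(1+|Y|)$.

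Couple the two pools in this way and use the same seed. The transcripts can differ only if a response measured under $P$ has changed. This has probability at most
\[
Cn^{-1-\delta}E\sum_iR_i(1+|Y_i|)\le Cn^{-1-\delta}\big\{n(1+\log^2n)+NE[|Y|\one\{|Y|>\log^2n\}]\big\}\to0.
\]
Again \eqref{e:two} applies.

\medskip\noindent\emph{Part (ii).} The function $\eta$ takes values in $(0,1)$ and decreases on $[\sqrt3,\infty)$. Also $I_\eta=C\int r^2(1+r^2)^{-2}dr<\infty$, so Lemma~\ref{l:pos} applies. For $\kappa\le3/2$, use the usual chi-squared confidence ellipsoid based on the first $n$ responses.

For $\kappa>3/2$, use Algorithm 2 with $a=\sqrt{(2/3)\log N}$ and $t=\log(80dn)$. It is honest by Lemma~\ref{l:cover}. Both $\bar\Phi(a)$ and $\eta_*$ equal $N^{-1/3+o(1)}$. Therefore $\varepsilon_n=n^{o(1)}(N^{-1/3}+n^{-1})$, and Lemma~\ref{l:size} completes the proof. \qed

\subsection*{Proof of Theorem \ref{t:diffuse} (Necessity of Targeted Sampling)}

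Take $h$ and $A$ from Lemma~\ref{l:dual} with $\rho=0$. Choose $\theta$ along a fixed direction with $\|A^T\theta\|=r_n$, and put $\tau=\|\theta\|$. Let
\[
H=\{\|h\|\le1/(4\tau)\},\qquad s=h\one_H-E[h\one_H\mid X,Y],\qquad\ell=L_\theta(1+\theta^Ts).
\]
Since $|\theta^Ts|\le1/2$, the function $\ell$ is the density relative to $P$ of a law $Q\in\cP$. This law has coefficient $\beta_0+A^T\theta$ and the same covariate law as $P$. Also $E(\ell-1)^2=O(\tau^2)$, and
\[
\ell-1-\theta^Th=(L_\theta-1-\theta^TAU)+(L_\theta-1)\theta^Ts+\theta^T\big(E[h\one_{H^c}\mid X,Y]-h\one_{H^c}\big).
\]
Each term on the right has $L^1$ norm $O(\tau^2)$. For the last one, use $E[\|h\|\one_{H^c}]\le4\tau E\|h\|^2$. Because $m_h=0$, the total variation distance between $Q_Z$ and $P_Z$ is $O(\tau^2)$.

By maximal coupling given $X$, we can generate $S'$ from $(X,S)\sim Q_Z$ so that $(X,S')\sim P_Z$ and $\Pr(S'\ne S)=O(\tau^2)$. Let $Q'$ be the resulting law of $(X,S',Y)$. Then $Q'\in\cP$, $\beta(Q')=\beta(Q)$ and $Q'_Z=P_Z$. By the triangle inequality, the squared Hellinger distance between $Q'$ and $P$ is $O(\tau^2)$.

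Reveal the seed, all the $Z_i$, and all responses in $\mathcal J$. The revealed data on units outside $\mathcal J$ have the same law under $P$ and $Q'$. By subadditivity, the squared Hellinger distance between the two laws of the revealed data is $O(\bar n\tau^2)=o(1)$. These data determine whether the procedure leaves $\mathcal J$, and they determine the transcript if it does not. The transcript laws therefore have total variation distance $o(1)$, and \eqref{e:two} applies. \qed

\subsection*{Proof of Theorem \ref{t:logit} (Logistic Regression)}

Let $r=P(Y=1\mid Z)$ and $\omega=\sqrt{r(1-r)}$. Bayes' formula gives $E[\omega\mid X]=\alpha\sqrt{p(1-p)}$, which is bounded away from zero.

\medskip\noindent\emph{The formula.} Every $\varphi\in\cF$ has the form $g(X)(Y-p)$ with $E[p(1-p)gX^T]=I$, and then $\sigma_\varphi=\|g\|\omega$. For $w\in\cW_0$, put $\lambda=E[w\mid X]$. The conditional Cauchy--Schwarz inequality gives
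\[
V_0(\varphi,w)\ge E[\|g\|^2p(1-p)\alpha^2/\lambda],
\]
with equality for $w=\lambda\omega/E[\omega\mid X]$. Let $I_\lambda=E[\lambda p(1-p)\alpha^{-2}XX^T]$. By the matrix Cauchy--Schwarz inequality, the right side is at least $\tr I_\lambda^{-1}$, read as infinity when $I_\lambda$ is singular. Equality holds for $g=I_\lambda^{-1}X\lambda/\alpha^2$. This $g$ is square-integrable when $\lambda$ is bounded, and bounded $\lambda$ suffice by monotone convergence. This proves the formula and shows that $v_P(0)>0$.

\medskip\noindent\emph{The lower bound.} Take $h$ and $A$ from Lemma~\ref{l:dual}. Then $p(1-p)AX=E[hY\mid X]=E[h(Y-r)\mid X]$. Since $\sigma_h\le1$, it follows that
\begin{equation}\label{e:AX}
p(1-p)\|AX\|\le E[\omega\mid X].
\end{equation}
Fix a small $\epsilon>0$ and let $\omega_\epsilon=\omega\one\{\omega\ge\epsilon\}$, so that $E[\omega_\epsilon\mid X]\ge(1-C\epsilon)E[\omega\mid X]$. With $p_\theta=b'(X^T(\beta_0+A^T\theta))$, define
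\[
r_\theta=r+(p_\theta-p)\frac{\omega_\epsilon}{E[\omega_\epsilon\mid X]}.
\]
For small $\theta$ this is a probability, and $E[r_\theta\mid X]=p_\theta$. Under $Q_\theta$, draw $Z$ from $P_Z$ and then $Y$ from Bernoulli$(r_\theta)$. Then $Q_\theta\in\cP$, and the unlabeled data carry no information about $\theta$, whatever $N$ is.

A response with $\omega<\epsilon$ carries no information either. For any other response, \eqref{e:AX} bounds the trace of the information by
\[
\frac{\|\nabla r_\theta\|^2}{r_\theta(1-r_\theta)}\le\frac{1+o(1)}{(1-C\epsilon)^2},
\]
uniformly for $\|\theta\|\le c_0/\sqrt n$. Each response contributes at most $C\|\theta\|^2$ to the divergence. The argument leading to \eqref{e:vt} now gives $\cR(P)\ge(1-C\epsilon)^2v_P(0)$. Let $\epsilon\to0$ and apply Theorem~\ref{t:upper}. \qed

\end{document}
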